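# Robust Posted Pricing with Time-Discounted Valuations: The Exact Approximation Threshold for Finite Classes of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers one item to agents who arrive according to a Poisson process. Their valuations are discounted by a known function $\xi$ and drawn from an unknown member of a given *finite class* of distributions. The seller commits to a possibly random price path. We determine how closely the best competitive ratio for the class can be approached in polynomial time, for every fixed continuous non-increasing $\xi$ on a fixed horizon, with the arrival rate given in binary. The answer is an explicit constant $\theta(\xi)\in[1/2,1]$. Every factor below $\theta(\xi)$ is achievable, and every factor above it is NP-hard, even for regular distributions on a bounded range. For the linear discount, $\theta=(\sqrt5-1)/2$. The same threshold holds for expected revenue under a prior on the class. When $\xi$ is log-concave, deterministic decreasing prices reach it. Our hard instances have exponentially large arrival rates. We also give an approximation scheme that is quasi-polynomial for polynomially bounded rates, and polynomial for monotone hazard rate classes on a bounded range. Finally, when the horizon and range are part of the input, a power-law discount makes the problem as hard to approximate as fractional graph coloring.

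## 1 Introduction

A seller who posts prices for a single item learns about demand only by failing to sell, since the first acceptance ends the process. Whatever she knows about the market must therefore be built into the price path in advance. When the item loses value over time, waiting for a high bidder is costly, and the order in which prices are tried becomes a delicate choice.

Romano et al. (2021) introduced a model of this problem with Poisson arrivals, an arbitrary discount function and an unknown distribution of valuations. They analyze decreasing prices for two classes of distributions: point masses, and distributions with a monotone hazard rate (MHR). They close by proposing that a class of distributions be learned from data, and that a mechanism then be designed to be robust over that class.

We settle the approximability of this design problem for finite classes. The seller receives a list of candidate distributions and wants the best competitive ratio *for that list*. This optimum may be close to one or close to zero, so we measure an algorithm by the fraction of it that the algorithm secures.

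The rental of a room shows where the difficulty lies. In one scenario all students value the room modestly, and it should be rented at once. In another, a rare student would pay much more, and the room should be held. If the seller drops her price at time $t$, she earns a fraction $\xi(t)$ of the attainable revenue in the first scenario and a fraction $\int_0^t\xi\big/\int_0^T\xi$ in the second. She may do much better with a brief early offer that is likely to be taken only in the first scenario. We show that, with many scenarios, finding such offers is intractable, and that this two-scenario trade-off gives the exact limit of efficient computation.

**Original Contributions.** Prices depend on time only, as in Romano et al. (2021), but we allow the path to be drawn at random. For a fixed discount function on $[0,T]$, let

$$
\theta(\xi):=\min_{\alpha\in[0,1]}\ \max_{t\in[0,T]}\left\{\alpha\,\xi(t)+(1-\alpha)\frac{\int_0^t\xi}{\int_0^T\xi}\right\}. \tag{1}
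$$

Our main result has two parts. For every finite class, a fraction $\theta(\xi)-\epsilon$ of the optimal competitive ratio can be obtained in polynomial time (Theorem 2). For every non-constant $\xi$, it is NP-hard to distinguish classes whose optimal ratio is at least $1-\epsilon$ from those where it is at most $\theta(\xi)+\epsilon$ (Theorem 3). The hardness holds for regular distributions on a range of constant size, with the arrival rate written in binary. The threshold is the same for a Bayesian seller, who gains nothing from randomization.

For log-concave discounts, including linear and exponential ones, one deterministic decreasing path reaches the threshold (Theorem 1). Decreasing paths can lose the whole factor $\theta(\xi)$ (Corollary 1), but no efficient algorithm has a better guarantee unless P = NP.

Two further results delimit the threshold. It disappears for MHR classes on a bounded range, which admit a polynomial-time approximation scheme (Theorem 4). If the horizon and range belong to the input, then no constant factor is achievable for a power-law discount unless P = NP (Theorem 5).

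**Other Related Works.** Babaioff et al. (2017) study posted prices with unknown distributions and no discount. They show that even small classes can preclude a constant competitive ratio, and give a mechanism for MHR distributions that we reuse in Theorem 4. The Bayesian problem of a seller who learns from the absence of sales is studied by Lazear (1986) and Mason and Välimäki (2011). These works do not address computational complexity.

The closest algorithmic work is by Penumatsa and Udwani (2026). Their seller knows the joint distribution of correlated buyers and chooses whom to approach before a deadline. They obtain a tight factor $1-1/e$ for a deterministic deadline. For a random deadline, which acts as a discount, they obtain $\frac14(1-1/e)$ under an increasing failure rate and a logarithmic factor in general. Our agents are anonymous and conditionally i.i.d., so the guarantees are not formally comparable. We use their observation that, without discounting, sorting offers by decreasing price yields diminishing returns. Kim and Perchet (2026) use the discounted number of arrivals as an effective horizon for prophet inequalities with a known distribution, and our change of clock is in the same spirit.

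Our reduction starts from the hardness of learning with halfspaces, proved by Ghoshal and Saket (2021) following Feldman et al. (2012).

## 2 Preliminaries

Agents arrive during $[0,T]$ according to a Poisson process of rate $\lambda$. Their initial valuations are i.i.d. from a distribution $F$ on $[1,h]$, and we write $S_F(p):=\mathbb P_F\{V\ge p\}$. An agent with initial valuation $V$ who arrives at time $t$ is willing to pay $V\xi(t)$. The *discount function* $\xi$ is continuous and non-increasing, with $\xi(0)=1$ and $\xi>0$ on $[0,T)$. We allow $\xi(T)=0$ but do not require it.

A *path* is a measurable function $\pi:[0,T]\to[1,h]\cup\{\infty\}$. It posts the price $\pi(t)\xi(t)$ at time $t$, and $\infty$ means that no offer is made. From now on, "price" refers to the undiscounted price $\pi(t)$. With the convention $\infty\cdot0=0$, the expected revenue is

$$
R(\pi,F)=\int_0^T\lambda\,\xi(t)\,\pi(t)S_F(\pi(t))\,\exp\Big(-\lambda\int_0^tS_F(\pi(y))\,dy\Big)\,dt .
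$$

A *markdown* is a non-increasing path. A *mechanism* $\mathcal M$ is a probability distribution over paths, and $R(\mathcal M,F)$ is its expected revenue.

We call $F$ *regular* if $1/S_F$ is convex, and *MHR* if $\ln S_F$ is concave, on $\{p\ge0:S_F(p)>0\}$. These are the usual conditions, with an atom allowed at the top of the support.

### 2.1 Performances of Posted-Price Mechanisms

The seller knows that $F$ belongs to a finite class $\mathcal F$. The benchmark is $B(F):=\sup_\pi R(\pi,F)$, the revenue of a seller who knows $F$.

**Definition 1.** The *competitive ratio* of $\mathcal M$ and its *Bayesian revenue* under a prior $\omega$ on $\mathcal F$ are

$$
\rho(\mathcal M):=\min_{F\in\mathcal F}\frac{R(\mathcal M,F)}{B(F)},\qquad \beta(\mathcal M):=\sum_{F\in\mathcal F}\omega(F)R(\mathcal M,F).
$$

Their suprema over all mechanisms are $\rho^\star$ and $\beta^\star$.

By Carathéodory's theorem, it suffices to consider finitely supported mechanisms.

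Except in Section 6, the rational horizon $T$, the function $\xi$ and the accuracy $\epsilon$ are fixed, and running-time exponents may depend on them. The input consists of $\lambda$, $h$, $\mathcal F$ and possibly $\omega$. It is written in binary and has length $N$. We assume that $S_F(p)$ and the quantiles $v_F(q):=\max\{p:S_F(p)\ge q\}$ can be evaluated in polynomial time, or are supplied by an oracle. Finitely supported distributions and those with piecewise linear $1/S_F$ qualify, and our hardness results use only these.

### 2.2 The Threshold

Let $\Xi(t):=\int_0^t\xi$. We use the *discounted clock* $s=\Xi(t)/\Xi(T)\in[0,1]$, and define $w(s):=\xi(t)$ and $n:=\lambda\Xi(T)$. On this clock,

$$
R(\pi,F)=\int_0^1 n\,\pi(s)S_F(\pi(s))\,\exp\Big(-\int_0^s\frac{nS_F(\pi(y))}{w(y)}\,dy\Big)\,ds. \tag{2}
$$

The right-hand side is non-decreasing in the function $w$. Our algorithms output step functions of $s$.

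**Proposition 1.** *The constant $\theta=\theta(\xi)$ is the maximum of $\min\{\mathbb E\sigma,\mathbb E w(\sigma)\}$ over random variables $\sigma$ with finite range in $[0,1]$. It satisfies $\theta\ge1/2$, and $\theta=1$ exactly when $\xi\equiv1$. If $\xi$ is log-concave, then $w(\theta)=\theta$.*

| Discount $\xi(t)$ | $w(s)$ | $\theta(\xi)$ |
|---|---|---|
| $1$ | $1$ | $1$ |
| $1-t/T$ | $\sqrt{1-s}$ | $(\sqrt5-1)/2$ |
| $e^{-at}$ | $1-s(1-e^{-aT})$ | $1/(2-e^{-aT})$ |

Complete proofs of our statements are given in the Appendix.

## 3 Mechanisms Reaching the Threshold

**Auxiliary Definitions and Results.** Let $P\subset[1,h]$ be a finite set of prices containing $1$. A *block* is a vector $\mu\in\mathbb R_+^P$, where $\mu(p)$ represents the expected number of agents who are offered $p$. Its size is $\|\mu\|:=\sum_p\mu(p)$. The numbers of acceptances at the different prices are independent Poisson variables with means $S_F(p)\mu(p)$. The highest accepted price, taken to be zero if there is none, has expectation

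$$
G_F(\mu):=\int_0^h\Big(1-\exp\Big(-\sum_{p\ge v}S_F(p)\mu(p)\Big)\Big)\,dv .
$$

This function is concave and non-decreasing, and $G_F(0)=0$.

A *schedule* is a sequence $\mu=(\mu_1,\dots,\mu_K)$ of blocks. Its *profiles* are $\nu_k(v):=\sum_{j\le k}\sum_{p\le v}\mu_j(p)$, with $\nu_0=0$. The first $k$ blocks produce $\mathbb E_F[\nu_k(V)]$ acceptances in expectation. For weights $c=(c_1,\dots,c_K)$, define

$$
U_c(\mu,F):=\sum_{k=1}^K c_k\,e^{-\mathbb E_F[\nu_{k-1}(V)]}\,G_F(\mu_k). \tag{3}
$$

This is the expected payoff when the first block $k$ containing an acceptance pays $c_k$ times its highest accepted price.

We use two families of weights: $\bar w_k:=w(\frac{k-1}K)$, and $c^\sigma_k:=w(\frac{\sigma k}K)$ for $\sigma\in(0,1]$ with $w(\sigma)>0$. A schedule is *admissible* if $\bar w_k\|\mu_k\|\le n/K$ for all $k$. It *fits* $\sigma$ if $c_k^\sigma\|\mu_k\|\le\sigma n/K$ for all $k$.

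**Lemma 1.**

*(a) For every path with values in $P\cup\{\infty\}$, there is an admissible schedule with $U_{\bar w}(\mu,F)\ge R(\pi,F)$ for all $F$.*

*(b) Every schedule that fits $\sigma$ yields a step path with $R(\pi,F)\ge U_{c^\sigma}(\mu,F)$ for all $F$.*

*(c) Let $\sigma\in(0,1)$. For all sufficiently large $K$,*

$$
r_k^\sigma:=\sigma\bar w_k/c_k^\sigma\le1\qquad(k=1,\dots,K). \tag{4}
$$

*In that case, if $\mu$ is admissible, then $\tilde\mu:=(r_k^\sigma\mu_k)_k$ fits $\sigma$ and $U_{c^\sigma}(\tilde\mu,F)\ge\sigma U_{\bar w}(\mu,F)$.*

**Lemma 2.** *In polynomial time one can compute a set $P$ such that restricting paths to $P\cup\{\infty\}$ retains a fraction $1-2\epsilon$ of $\rho^\star$, of $\beta^\star$ and of each $B(F)$. One can also compute each $B(F)$ within a factor $1\pm O(\epsilon)$.*

We use this set $P$ in all our algorithms.

### 3.1 A Markdown for a Log-Concave Discount

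With one block, (3) is concave. We can therefore solve an undiscounted problem with $n$ expected agents, and then compress its solution into the first fraction $\theta$ of the discounted clock.

**Theorem 1.** *Fix a log-concave $\xi$ and $\epsilon>0$. Given a finite class, one can compute in polynomial time a deterministic markdown $\pi$ with $\rho(\pi)\ge(\theta(\xi)-\epsilon)\rho^\star$. The same holds with $\beta$ in place of $\rho$.*

### 3.2 A Mechanism for a General Discount

With several blocks, the exponential factors in (3) destroy concavity. We can restore it by enumerating rounded profiles, as is common in approximation schemes. The enumeration is affordable when the profiles take no very small positive values.

**Definition 2.** A schedule is *$\gamma$-anchored* if none of $\nu_1,\dots,\nu_{K-1}$ takes a value in $(0,\gamma)$.

**Lemma 3.** *Fix $K$ and a finite set $\Gamma\subset(0,1)$, and let $\gamma>0$. In time $N^{O(\log(2+n/\gamma))}$ one can compute a mechanism $\mathcal M$ such that*

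$$
\rho(\mathcal M)\ge(1-O(\epsilon))\min_{F\in\mathcal F}\frac{\mathbb E[U_{c^\sigma}(\mu,F)]}{B(F)}
$$

*for every random pair $(\sigma,\mu)$ in which $\sigma\in\Gamma$, $\mu$ is $\gamma$-anchored and $\mu/(1+\epsilon)$ fits $\sigma$. The analogous guarantee for $\beta$ is obtained by a single path.*

Small profile values come from brief offers at low prices. We cannot delete these offers, because they may produce all the revenue under some distribution. Instead, we postpone each of them until a substantial amount of time has been spent at prices at least as low, or until the last block. We also compress the path into $[0,\sigma]$. A postponed sale then keeps a fraction $w(\sigma)$ of its revenue, and any other sale keeps a fraction $\sigma$.

**Lemma 4.** *Let $\sigma$ be a random variable with finite range $\Gamma\subset(0,1)$, and let $K$ satisfy (4) on $\Gamma$. There is $\kappa>0$, depending only on $\xi,\epsilon,\Gamma,K$, with the following property. For every admissible $\mu$, there are $\kappa n$-anchored schedules $\mu^\sigma$ such that $\mu^\sigma/(1+\epsilon)$ fits $\sigma$ and, for every $F$,*

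$$
\mathbb E[U_{c^\sigma}(\mu^\sigma,F)]\ge\frac{\min\{\mathbb E\sigma,\mathbb Ew(\sigma)\}}{1+\epsilon}\,U_{\bar w}(\mu,F).
$$

**Theorem 2.** *Fix any discount function $\xi$ and $\epsilon>0$. Given a finite class, one can compute in polynomial time a mechanism with $\rho(\mathcal M)\ge(\theta(\xi)-\epsilon)\rho^\star$. Given also a prior, one can compute a single path with $\beta(\pi)\ge(\theta(\xi)-\epsilon)\beta^\star$.*

## 4 Tightness of the Threshold

We now show that the loss caused by postponing brief offers is unavoidable. We use the following special case of Theorems 1.1 and 3.1 of Ghoshal and Saket (2021).

**Proposition 2 (Ghoshal and Saket).** *Fix $\zeta>0$. Given an explicitly listed distribution over Boolean vectors with labels in $\{0,1\}$, it is NP-hard to distinguish two cases. In the first, some conjunction of two clauses agrees with every label. In the second, every Boolean function of one halfspace agrees with the label with probability at most $\frac12+\zeta$.*

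A competitive ratio is a minimum over scenarios, so we need a randomized disjunction that is nearly always right on *each* point. A product construction provides it. Say that $J\subseteq\{1,\dots,d\}$ *hits* $x\in\{0,1\}^d$ if $x_j=1$ for some $j\in J$.

**Lemma 5.** *Fix $\eta\in(0,1/2)$. Given explicitly listed distributions $D^+,D^-$ on $\{0,1\}^d$, it is NP-hard to distinguish the following cases.*

- *YES: some random set $J$ hits each point in the support of $D^+$ with probability $1$, and each point in the support of $D^-$ with probability at most $\eta$.*
- *NO: $|D^+(H)-D^-(H)|\le\eta$ for every halfspace $H$.*

**Theorem 3.** *Fix a non-constant discount function $\xi$ and $0<\epsilon<(1-\theta(\xi))/2$. There is a constant $h$ such that, for finite classes of regular distributions on $[1,h]$ and $\lambda$ in binary, it is NP-hard to distinguish*

$$
\rho^\star\ge1-\epsilon\qquad\text{from}\qquad\rho^\star\le\theta(\xi)+\epsilon .
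$$

*It is also NP-hard to approximate $\beta^\star$ within a factor $\theta(\xi)+\epsilon$ on such classes.*

The reduction turns points of $D^+$ into markets where the item should be sold at once, and points of $D^-$ into markets where it should be held. Each coordinate corresponds to a brief low offer. For any path, the expected number of acceptances of low offers up to a given time is an affine function of the point. In the NO case, low offers therefore sell the item at nearly the same times in both kinds of market.

On these instances, the revenue of an explicit step path can be estimated to any fixed precision. Finding a mechanism with a guarantee above $\theta(\xi)$ is thus NP-hard as well. The case $d=1$ of the construction gives an unconditional bound for markdowns.

**Corollary 1.** *For every $\xi$ and $\epsilon>0$, there are $\lambda$, $h$ and a class of two regular distributions with $\rho^\star\ge1-\epsilon$, on which every randomized markdown has competitive ratio at most $\theta(\xi)+\epsilon$.*

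## 5 Monotone Hazard Rate Setting

The instances of Theorem 3 combine an exponentially large arrival rate with heavy tails. Removing either feature makes the problem easier.

**Theorem 4.** *Fix $\xi$ and $\epsilon>0$. For a finite class, a mechanism attaining a fraction $1-\epsilon$ of $\rho^\star$, or of $\beta^\star$, can be computed in time $N^{O(\log(2+\lambda T))}$. If all the distributions are MHR, it can be computed in time $N^{O(\log(2+\ln h))}$, for every $\lambda$.*

For a non-constant discount and a sufficiently large fixed range, MHR classes therefore admit a polynomial-time approximation scheme, while regular classes do not unless P = NP.

## 6 Variable Horizon Setting

The running time in Theorem 2 depends on $\xi$ and $T$. Some dependence is necessary, because a discount with many time scales can encode an arbitrary graph. Recall that the fractional chromatic number $\chi_f$ of a graph satisfies $1/\chi_f=\max_I\min_i\mathbb P\{i\in I\}$, where $I$ ranges over random independent sets and $i$ over vertices.

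**Theorem 5.** *Let $\xi(t)=\min\{1,t^{-1/2}\}$ and $\lambda=1$, and let $T$ and $h$ be part of the input, in binary. From any graph with sufficiently many vertices $m$, one can construct in polynomial time a class of $m$ finitely supported distributions such that*

$$
\frac1{21\chi_f}\le\rho^\star\le\frac{42}{\chi_f}.
$$

*Consequently, for every fixed $\epsilon>0$, it is NP-hard to approximate $\rho^\star$ within a factor $m^{-1+\epsilon}$ in this setting.*

## 7 Conclusion and Future Works

For finite classes and a fixed discount function, formula (1) gives the exact approximation threshold of both robust and Bayesian posted pricing, assuming P ≠ NP. For log-concave discounts, a markdown computed by concave optimization reaches it. The algorithm for general discounts has a large exponent and is mainly of theoretical interest.

Several questions remain open. We do not know whether polynomially bounded arrival rates admit a polynomial-time approximation scheme. Our hardness result for the competitive ratio concerns the randomized optimum, and the threshold relative to the best deterministic path may differ. We have also not treated sellers who observe rejected arrivals.

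## Ethical Impact

This work is theoretical and uses no data. Its objective is the seller's revenue, and a mechanism may withhold an item from willing buyers in the hope of a better sale. That effect deserves attention in applications such as housing.

---

# Appendix

We take $\epsilon$ small and absorb factors $1-O(\epsilon)$ by rescaling it. The algorithms use finitely many real constants that depend only on $\xi$ and $\epsilon$. These are replaced by rational approximations, at the cost of another such factor.

## A Omitted Proofs for the Mechanisms

**Proof of Proposition 1.** Let $C$ be the convex hull of the compact curve $\{(w(s),s):s\in[0,1]\}$. By the minimax theorem,

$$
\theta=\min_\alpha\max_{(a,b)\in C}\{\alpha a+(1-\alpha)b\}=\max_{(a,b)\in C}\min\{a,b\}.
$$

This is the first claim. Taking $\sigma$ uniform on $\{0,1\}$ gives $\theta\ge1/2$. The value $1$ is attained exactly when $\sigma=1$ and $w(1)=1$.

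The right derivative of $w$ at $s=\Xi(t)/\Xi(T)$ is $\Xi(T)$ times that of $\ln\xi$ at $t$, whenever the latter exists. Hence $w$ is concave if $\xi$ is log-concave. By Jensen's inequality a constant $\sigma$ is then optimal, and $\min\{s,w(s)\}$ is maximized at the fixed point of $w$. ∎

**Proof of Lemma 1.** (a) In (2), replace $w$ by the upper bound $\bar w_k$ on the $k$-th of $K$ equal subintervals of $[0,1]$. This does not decrease the integral. The result is the expected weighted price at the first point of a Poisson process whose intensity on subinterval $k$ is $nS_F(\pi(s))/\bar w_k$.

Let $\mu_k(p)$ be $n/\bar w_k$ times the measure of the part of subinterval $k$ where $\pi=p$. This schedule is admissible. The first accepted price in a block is at most the highest one, so the integral is at most $U_{\bar w}(\mu,F)$.

(b) On $[\sigma(k-1)/K,\sigma k/K]$, post the prices in decreasing order, each for clock time $c_k^\sigma\mu_k(p)/n$. Post $\infty$ at all remaining times. This is possible because $\mu$ fits $\sigma$. On this interval $w\ge c_k^\sigma$, and replacing $w$ by $c_k^\sigma$ turns (2) into $U_{c^\sigma}(\mu,F)$.

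(c) If $\sigma k\le k-1$, then $c_k^\sigma\ge\bar w_k$. Otherwise $\sigma k/K<1/((1-\sigma)K)$. Since $w$ is continuous and $w(0)=1$, we then have $c_k^\sigma\ge\sigma$ for large $K$. This proves (4).

The schedule $\tilde\mu$ fits $\sigma$ by the definition of $r_k^\sigma$, and its profiles are at most those of $\mu$. Concavity gives $c_k^\sigma G_F(r_k^\sigma\mu_k)\ge\sigma\bar w_kG_F(\mu_k)$. The claim follows term by term. ∎

**Linearization.** Fix a concave piecewise linear function $\varphi$, with a constant number of pieces, such that

$$
(1-\epsilon)(1-e^{-y})\le\varphi(y)\le1-e^{-y}\qquad(y\ge0).
$$

It is obtained by interpolating on a fine grid of a long interval and staying constant afterwards. The function $G_F$ is a non-negative combination of $|P|$ terms $1-e^{-\ell(\mu)}$ with $\ell$ linear. Substituting $\varphi$ turns each concave program below into a linear program, at the cost of a factor $1-\epsilon$.

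**Proof of Lemma 2.** Let $B_0$ be the revenue of the constant price $1$, which does not depend on $F$. No sale precedes the first arrival, so $B_0\le B(F)\le hB_0$. Thus $\rho^\star\ge1/h$ and $\beta^\star\ge B_0$. Moreover,

$$
B_0\ge\xi(T/2)(1-e^{-\lambda T/2})\ge\xi(T/2)\frac{\lambda T}{2+\lambda T}.
$$

Set $q_0:=\epsilon\,\xi(T/2)/(h^2(2+\lambda T))$. Let $P$ consist of $1$, $h$ and all $v_F(q)$, where $F\in\mathcal F$ and $q=(1+\epsilon)^{-j}\ge q_0/(1+\epsilon)$ for an integer $j\ge0$. This set has polynomial size.

Round every finite price of a path $\pi$ up to $P$, obtaining $\pi'$. The probability that the item is unsold at any given time does not decrease. If $S_F(\pi(t))\ge q_0$, some $q$ in the grid satisfies $S_F(\pi(t))/(1+\epsilon)\le q\le S_F(\pi(t))$. Then $\pi'(t)\le v_F(q)$, so $S_F(\pi'(t))\ge q$. The times at which $S_F(\pi(t))<q_0$ contribute at most $\lambda Thq_0\le\epsilon B_0/h$. Hence

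$$
R(\pi',F)\ge\frac{R(\pi,F)-\epsilon B_0/h}{1+\epsilon},
$$

which proves the first claim.

For the second, take $\sigma=1-\epsilon$ and $K$ satisfying (4). By Lemma 1, the maximum of $U_{\bar w}(\cdot,F)$ over admissible schedules lies between $(1-2\epsilon)B(F)$ and $B(F)/(1-\epsilon)$. This maximum is $W_1$ in the recursion $W_{K+1}=0$,

$$
W_k=\max_{\bar w_k\|\mu_k\|\le n/K}\Big\{\bar w_kG_F(\mu_k)+e^{-\sum_pS_F(p)\mu_k(p)}W_{k+1}\Big\}.
$$

Deleting prices below $W_{k+1}/\bar w_k$ does not decrease the objective. For blocks without such prices, it equals

$$
W_{k+1}+\bar w_k\int_{W_{k+1}/\bar w_k}^h\Big(1-e^{-\sum_{p\ge v}S_F(p)\mu_k(p)}\Big)dv,
$$

which is concave. Solve each stage to relative accuracy $\epsilon/K$. A relative error in $W_{k+1}$ causes at most the same relative error in $W_k$, so the total error is $O(\epsilon)$. ∎

**Proof of Theorem 1.** Take $K=1$. Apply Lemma 1(a) to each path of a mechanism $\mathcal M$ with prices in $P\cup\{\infty\}$, and average the resulting blocks. By concavity, we obtain one block with $\|\mu\|\le n$ and $G_F(\mu)\ge R(\mathcal M,F)$ for all $F$. Thus the concave program

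$$
\max_{\|\mu\|\le n}\ \min_{F\in\mathcal F}\ G_F(\mu)/B(F)
$$

has value at least $(1-2\epsilon)\rho^\star$. Solve it to relative accuracy $O(\epsilon)$.

Since $c_1^\theta=w(\theta)=\theta$, the solution fits $\theta$. Lemma 1(b) gives a path with revenue at least $\theta G_F(\mu)$ for every $F$. Replacing its final stretch of $\infty$ by the price $1$ makes it a markdown and does not decrease its revenue. For $\beta$, maximize $\sum_F\omega(F)G_F(\mu)$ instead. ∎

**Proof of Lemma 3.** All profiles under consideration are bounded by $Cn$, where $C:=2/w(\max\Gamma)$. Call $0$ and the numbers $\gamma(1+\epsilon)^j\le Cn$, for integers $j\ge0$, *levels*. There are $O(\log(2+n/\gamma))$ of them.

A *template* consists of some $\sigma\in\Gamma$ and non-decreasing functions $\hat\nu_1,\dots,\hat\nu_{K-1}$ from $P$ to the levels. We extend these to right-continuous step functions on $[1,h]$ and set $\hat\nu_0=0$. Such a function is determined by the first price at which it reaches each level. Hence there are $N^{O(\log(2+n/\gamma))}$ templates.

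For a template $i$, let $\mathcal P_i$ be the polytope of schedules that fit $\sigma$ and satisfy $\nu_k\le\hat\nu_k$ for all $k<K$. Define the concave function

$$
\hat U_i(\mu,F):=\sum_kc_k^\sigma\,e^{-\mathbb E_F[\hat\nu_{k-1}(V)]}\,G_F(\mu_k).
$$

On $\mathcal P_i$ we have $\hat U_i\le U_{c^\sigma}$. By Lemma 1(b), each $\mu\in\mathcal P_i$ therefore gives a path earning at least $\hat U_i(\mu,F)$ for every $F$.

Conversely, take $(\sigma,\mu)$ as in the statement. Round its profiles down to levels to obtain a template $i$. Because $\mu$ is anchored, $\nu_k/(1+\epsilon)\le\hat\nu_k\le\nu_k$ for $k<K$. Thus

$$
\frac{\mu}{1+\epsilon}\in\mathcal P_i,\qquad \hat U_i\Big(\frac\mu{1+\epsilon},F\Big)\ge\frac{U_{c^\sigma}(\mu,F)}{1+\epsilon}.
$$

For a random pair, concavity lets us replace the schedules assigned to each template by their conditional mean.

It remains to choose probabilities $a_i$ and schedules $\mu^i\in\mathcal P_i$ maximizing $\min_F\sum_ia_i\hat U_i(\mu^i,F)/B(F)$. Use the variables $a_i$ and $z^i=a_i\mu^i$. The constraints become linear, and they force $z^i=0$ when $a_i=0$. After linearization, each term $a_i\varphi(\ell(z^i)/a_i)$ is a minimum of linear functions. We obtain a linear program of the claimed size.

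We use the benchmark estimates of Lemma 2 and round the exponential coefficients down, with absolute error at most $\epsilon B_0/(Kh^2)$. This takes polynomially many bits and costs at most $\epsilon B_0/h$ in revenue. That is an $O(\epsilon)$ relative loss, provided we output the constant price $1$ whenever its guarantee is better.

For $\beta$, optimize within each template and keep the best one. ∎

**Proof of Lemma 4.** Let $\delta:=\epsilon n\min\Gamma/K^2$. For $k<K$, let $b_k$ be the least $p\in P$ with $\nu_k(p)\ge\delta$, or $\infty$ if there is none. Set $b_K:=1$. Then $b_1\ge\dots\ge b_K$, and these thresholds do not depend on the value of $\sigma$.

*Step 1: padding.* For each $k<K$ with $b_k<\infty$, add $\epsilon\delta/K$ to $\mu_k(b_k)$. Divide the whole schedule by $1+\epsilon$ and call the result $\mu'$. It is admissible because $\delta\le n$.

For $k<K$, the mass added to the first $k$ blocks is at most $\epsilon\delta$. It lies at prices at least $b_k$, where $\nu_k\ge\delta$. Hence $\nu'_k\le\nu_k$. Monotonicity and concavity give $G_F(\mu'_k)\ge G_F(\mu_k)/(1+\epsilon)$. Therefore

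$$
U_{\bar w}(\mu',F)\ge U_{\bar w}(\mu,F)/(1+\epsilon). \tag{5}
$$

*Step 2: postponing.* Define $f(k,p):=\min\{j\ge k:p\ge b_j\}$. Call the pair $(k,p)$ *postponed* if $p<b_k$. We build $\mu^\sigma$ as follows.

- A postponed pair contributes its whole mass $\mu_k'(p)$ to price $p$ in block $f(k,p)$.
- Any other pair contributes $r_k^\sigma\mu'_k(p)$ to price $p$ in block $k$.

Each block postpones mass less than $\delta$. Thus

$$
c_k^\sigma\|\mu_k^\sigma\|\le\sigma n/K+K\delta\le(1+\epsilon)\sigma n/K,
$$

so $\mu^\sigma/(1+\epsilon)$ fits $\sigma$.

For $k<K$, the first $k$ blocks of $\mu^\sigma$ contain only prices at least $b_k$, and they are empty if $b_k=\infty$. If $b_k<\infty$, block $k$ has mass at least $r_k^\sigma\epsilon\delta/(K(1+\epsilon))$ at $b_k$. Since $r_k^\sigma\ge\bar w_K\min\Gamma>0$, the schedule is $\kappa n$-anchored for a constant $\kappa$ as stated.

*Step 3: coupling.* Generate the Poisson acceptances of $\mu'$ under $F$. Keep all acceptances of postponed pairs, and keep each other acceptance in block $k$ independently with probability $r_k^\sigma$. Move every kept acceptance of $(k,p)$ to block $f(k,p)$. By Poisson thinning and superposition, the result is distributed as the acceptances of $\mu^\sigma$.

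Condition on the original acceptances, and suppose there is at least one. Let $k$ be their first non-empty block and $p$ its highest accepted price. The original payoff is $\bar w_kp$.

Suppose that a designated acceptance of $(k,p)$ is kept, and let $j$ be the first non-empty block after the move. Acceptances only move forward, so $k\le j\le f(k,p)$. If $j=f(k,p)$, block $j$ contains an acceptance at $p$. If $j<f(k,p)$, all its prices are at least $b_j>p$. In both cases the new payoff is at least $c_j^\sigma p$.

- If $(k,p)$ is not postponed, then $j=k$. The expected new payoff is at least $r_k^\sigma c_k^\sigma p=\sigma\bar w_kp$.
- If it is postponed, the acceptance is always kept. The new payoff is at least $w(\sigma)p\ge w(\sigma)\bar w_kp$.

Which case occurs does not depend on $\sigma$. Average first over $\sigma$ and then over the original acceptances, and apply (5). ∎

**Proof of Theorem 2.** By Proposition 1 and continuity, there is a random $\sigma$ with finite range $\Gamma\subset(0,1)$ and $\min\{\mathbb E\sigma,\mathbb Ew(\sigma)\}\ge\theta-\epsilon$. Choose $K$ satisfying (4) on $\Gamma$, and take $\kappa$ from Lemma 4. None of these depends on the input, so Lemma 3 with $\gamma=\kappa n$ runs in polynomial time.

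Let $\mathcal M'$ be any mechanism with prices in $P\cup\{\infty\}$. Apply Lemma 1(a) and then Lemma 4 to each of its paths, drawing $\sigma$ independently. This gives a random pair covered by Lemma 3 whose expected value is at least $\frac{\theta-\epsilon}{1+\epsilon}R(\mathcal M',F)$ for every $F$. Lemmas 2 and 3 now give both guarantees. ∎

## B Omitted Proofs for the Tightness Results

**Proof of Lemma 5.** Let $\ell:=\lceil\log_2(1/\eta)\rceil$, and apply Proposition 2 with $\zeta=\eta/(4\ell)$. We may assume that both labels occur, since otherwise the second case is impossible. Let $D_0^+$ and $D_0^-$ be the distributions of the point conditioned on labels $1$ and $0$.

Represent each point by the vector of the values of all its literals. Let $D^\pm$ be the law of $y^1\otimes\dots\otimes y^\ell$, where the $y^a$ are independent such vectors from $D_0^\pm$. Since $\ell$ is constant, these distributions have polynomial size.

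In the first case, view the two clauses as sets $C_1,C_2$ of literals. Both hit every positive point, and at least one misses each negative point. Let $J=C_{i_1}\times\dots\times C_{i_\ell}$, with independent uniform indices in $\{1,2\}$. It hits a product exactly when each $C_{i_a}$ hits $y^a$. This has probability $1$ for a positive product and at most $2^{-\ell}\le\eta$ for a negative one.

In the second case, constant functions show that each label has probability within $\zeta$ of $1/2$. The accuracy of a halfspace $H$ is also within $\zeta$ of $1/2$, since the bound applies to its complement as well. Making the labels equally likely changes that accuracy by at most $\zeta$, and turns it into $\frac12+\frac12(D_0^+(H)-D_0^-(H))$. Hence $|D_0^+(H)-D_0^-(H)|\le4\zeta$.

When all factors but one are fixed, a halfspace of the product is a halfspace of the remaining original point. Changing the factors from $D_0^+$ to $D_0^-$ one at a time therefore changes its probability by at most $4\ell\zeta=\eta$ in total. ∎

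**Proof of Theorem 3.** Take an instance of Lemma 5, where $1/\eta$ is a sufficiently large integer constant.

*Construction.* Let $A:=d/\eta$, and let $p_i:=1+i\eta/(2d)$ for $i=0,\dots,2d$. For $x\in\{0,1\}^d$, define $u_x$ on $[1,1+\eta]$ by linear interpolation of

$$
u_x(p_{2j})=A^{4j}\quad(0\le j\le d),\qquad u_x(p_{2j-1})=A^{4j-1-2x_j}\quad(1\le j\le d).
$$

The nodes are equally spaced, and each value is at least twice the previous one. So $u_x$ is increasing and convex, with $u_x(1)=1$.

Choose an integer constant $h$ with $Z:=\eta h\,\Xi(T)/T\ge1/\eta$. For a large integer constant $C$, set

$$
\lambda:=CdA^{4d},\qquad Q:=\lambda T/\eta,\qquad t_1:=A^{4d}/\lambda\le1/C .
$$

Note that $\lambda h/Q=Z/\Xi(T)$. Extend $u_x$ linearly on $[1+\eta,h]$ so that $u_x(h)=Q$. The earlier slopes are at most $2dA^{4d}/\eta$, so the extension is convex for large $C$. We also take $C$ large enough that $t_1<T$, $\xi(t_1)\ge1-\eta$ and $\Xi(t_1)\le\eta\,\Xi(T)$.

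The class consists of the following regular distributions.

- For $x$ in the support of $D^+$, the distribution $F_x^+$ has $S=1/u_x$ on $[1,1+\eta]$ and $S=0$ above.
- For $x$ in the support of $D^-$, the distribution $F_x^-$ has $S=1/u_x$ on $[1,h]$.

All the new numbers have $O(d\log(2d))$ bits, so the construction takes polynomial time.

*Revenue bounds.* For a path $\pi$, let

$$
L_x(t):=\lambda\int_{\{y\le t\,:\,\pi(y)\le1+\eta\}}\frac{dy}{u_x(\pi(y))}.
$$

Then

$$
R(\pi,F_x^+)\le(1+\eta)\int_0^T\xi(t)\,d\big(1-e^{-L_x(t)}\big). \tag{6}
$$

For $p\in(1+\eta,h]$, linearity gives $(p-1-\eta)/u_x(p)\le h/Q$. Under $F_x^-$, the item is unsold at time $t$ with probability at most $e^{-L_x(t)}$. Splitting the sale price into a part of at most $1+\eta$ and the excess gives

$$
R(\pi,F_x^-)\le1+\eta+\frac Z{\Xi(T)}\int_0^T\xi(t)\,e^{-L_x(t)}\,\mathbf 1\{\pi(t)>1+\eta\}\,dt. \tag{7}
$$

The constant price $1$ earns at least $\xi(t_1)(1-e^{-\lambda t_1})\ge(1-\eta)^2$. Under $F_x^-$, the constant price $h$ earns at least $e^{-\eta}Z$, because $\lambda T/Q=\eta$. Together with (6), (7) and $1+\eta\le2\eta Z$, this shows

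$$
B(F_x^+)\in[1-2\eta,1+2\eta],\qquad B(F_x^-)/Z\in[1-2\eta,1+2\eta]. \tag{8}
$$

**Case YES.** Draw $J$. For each $j\in J$, post $p_{2j-1}$ for time $A^{4j-2}/\lambda$. These offers end by time $t_1$. Then post $h$ until $T$. Offer $j$ produces $A$ expected acceptances if $x_j=1$, and $1/A$ if $x_j=0$.

Under $F_x^+$, the set $J$ always hits $x$. The revenue is at least $(1-\eta)(1-e^{-A})\ge1-2\eta$.

Under $F_x^-$, the set $J$ misses $x$ with probability at least $1-\eta$. In that event, the item survives the low offers with probability at least $e^{-d/A}=e^{-\eta}$. Given survival, the price $h$ earns at least $e^{-\eta}(1-\eta)Z$. The revenue is therefore at least $(1-4\eta)Z$.

By (8), $\rho^\star\ge(1-4\eta)/(1+2\eta)$.

**Case NO.** For each fixed $p\in[1,1+\eta]$, the number $1/u_x(p)$ depends on at most one bit of $x$, so it is an affine function of $x\in\{0,1\}^d$. Consequently, $L_x(t)$ is affine in $x$ for every path and every $t$. Thus

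$$
e^{-L_x(t)}=\int_0^1\mathbf 1\{L_x(t)<-\ln y\}\,dy
$$

is an average of indicators of halfspaces.

Fix a mechanism $\mathcal M$, and put $a^\pm(t):=\mathbb E_{\pi\sim\mathcal M}\,\mathbb E_{x\sim D^\pm}[e^{-L_x(t)}]$. We obtain $|a^+(t)-a^-(t)|\le\eta$ for all $t$.

The function $a^+$ is continuous and non-increasing, with $a^+(0)=1$. Let $\tau\in[0,T]$ be a random time with $\mathbb P\{\tau>t\}=a^+(t)$ for $t<T$. Then $\int_0^T\xi\,a^+=\mathbb E\,\Xi(\tau)$. Averaging (6) and (7) yields

$$
\mathbb E_{D^+}R(\mathcal M,F_x^+)\le\mathbb E\,\xi(\tau)+\eta,\qquad
\frac{\mathbb E_{D^-}R(\mathcal M,F_x^-)}{Z}\le\frac{\mathbb E\,\Xi(\tau)}{\Xi(T)}+3\eta .
$$

Let $\alpha$ attain the minimum in (1). Then

$$
\alpha\,\mathbb E_{D^+}R(\mathcal M,F_x^+)+\frac{1-\alpha}{Z}\,\mathbb E_{D^-}R(\mathcal M,F_x^-)\le\theta+3\eta. \tag{9}
$$

By (8), $\rho^\star\le(\theta+3\eta)/(1-2\eta)$. Taking $\eta$ small proves the first claim.

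For the Bayesian claim, give $F_x^+$ and $F_x^-$ prior probabilities proportional to $\alpha D^+(x)$ and $(1-\alpha)D^-(x)/Z$. Then $\beta(\mathcal M)$ is a known constant times the left-hand side of (9). In the YES case, our mechanism makes that side at least $1-4\eta$. Replacing the constants $\alpha$ and $Z$ in the prior by close rationals changes the gap by an arbitrarily small amount. ∎

**Proof of Corollary 1.** Use the construction with $d=1$ and the class $\{F_1^+,F_0^-\}$. The YES analysis with $J=\{1\}$ gives $\rho^\star\ge1-O(\eta)$.

For a markdown, let $\tau:=\inf\{t:\pi(t)\le1+\eta\}$, with $\tau=T$ if this set is empty. By (6) and (7), its two revenues are at most $(1+\eta)\xi(\tau)$ and $1+\eta+Z\,\Xi(\tau)/\Xi(T)$. Hence (9) holds for every randomized markdown, and (8) completes the proof. ∎

## C Omitted Proof for the MHR Setting

**Proof of Theorem 4.** Take $\sigma=1-\epsilon$, an integer $K$ satisfying (4), and $\gamma:=\epsilon\min\{1,\sigma n/K\}$. Given an admissible schedule $\mu$, form $\tilde\mu$ as in Lemma 1(c), and add mass $\gamma$ at price $1$ to its first block.

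The result is $\gamma$-anchored, and it fits $\sigma$ after division by $1+\epsilon$. Each profile has grown by $\gamma\le\epsilon$, so its value is at least $e^{-\epsilon}\sigma U_{\bar w}(\mu,F)$. Since $n/\gamma=O(1+\lambda T)$, Lemmas 1–3 prove the first claim.

Now suppose that the class is MHR. Write $\Lambda:=\lambda T$ and $\ell:=1+\lceil(\ln h)/\epsilon\rceil$, and let $C$ be a large constant. If $\Lambda\le(C\ell)^{1/\epsilon}$, the first algorithm has the required running time.

Otherwise, we use a geometric sweep, as in Babaioff et al. (2017). Fix $t_1\in(0,T]$ with $\xi(t_1)\ge1-\epsilon$. For $i=1,\dots,\ell$ in this order, post $\max\{1,h(1-\epsilon)^i\}$ for time $t_1/\ell$.

Let $F$ be MHR and $v:=v_F(1/\Lambda)$. Since $\ln S_F$ is concave and vanishes at $0$, we have $S_F(p)\ge\Lambda^{-p/v}$ for $p\le v$ and $S_F(p)\le\Lambda^{-p/v}$ for $p>v$. The benchmark is at most the expected highest valuation, so

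$$
B(F)\le v+\Lambda\int_v^\infty\Lambda^{-p/v}\,dp=v\Big(1+\frac1{\ln\Lambda}\Big)\le(1+\epsilon)v .
$$

Let $i\ge1$ be the first index with $h(1-\epsilon)^i\le(1-\epsilon)v$. Then $i\le\ell$, and the first $i$ prices are all at least $(1-\epsilon)^2v$. The $i$-th price is accepted with probability at least $\Lambda^{\epsilon-1}$. It thus produces at least $t_1\Lambda^\epsilon/(T\ell)\ge Ct_1/T\ge\ln(1/\epsilon)$ expected acceptances.

The sweep therefore earns at least $(1-\epsilon)^4v\ge(1-O(\epsilon))B(F)$. This holds for every $F$ in the class, so it settles both objectives. ∎

## D Omitted Proof for the Variable Horizon Setting

**Proof of Theorem 5.** Let the vertices be $1,\dots,m$. Set

$$
A:=m^3,\qquad t_i:=A^{4i},\qquad p_i:=A^{3i},\qquad T:=2t_m,\qquad h:=p_m .
$$

The distribution $F_j$ is supported on $\{1,p_1,\dots,p_j\}$, with $S_{F_j}(p_j)=1/t_j$. For $i<j$, let $S_{F_j}(p_i)=A/t_i$ if $i$ and $j$ are adjacent, and $1/(At_i)$ otherwise. These values decrease with $i$, so they define a distribution. Rounding prices up, we may restrict paths to $\{1,p_1,\dots,p_m,\infty\}$.

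A sale at price $p$ cannot precede the first arrival with valuation at least $p$. With $q=S_F(p)$, such sales contribute at most

$$
p\int_0^\infty t^{-1/2}qe^{-qt}\,dt\le2p\sqrt q .
$$

Under $F_j$, the price $p_j$ thus contributes at most $2A^j$. All lower prices together contribute at most

$$
1+2\sum_{i<j}A^{i+1/2}\le5A^{j-1/2}\le A^j/m \tag{10}
$$

for large $m$. In particular, $B(F_j)\le3A^j$.

*Lower bound.* Given an independent set $I$, post $p_i$ during $[t_i,2t_i]$ for each $i\in I$, and $\infty$ otherwise. Under $F_j$ with $j\in I$, at most $m/A\le1$ acceptances are expected before $t_j$. The revenue is at least

$$
e^{-1}(1-e^{-1})\,p_j\,(2t_j)^{-1/2}\ge A^j/7 .
$$

Singletons give $B(F_j)\ge A^j/7$. An optimal random independent set gives $\rho^\star\ge1/(21\chi_f)$.

*Upper bound.* For a path $\pi$, let $I(\pi):=\{j:R(\pi,F_j)\ge3A^j/m\}$. We claim that this set is independent. Suppose that it contains adjacent vertices $i<j$, and put $t^*:=m^2t_i$.

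Under $F_i$, sales at $p_i$ after $t^*$ contribute at most $p_i\xi(t^*)=A^i/m$. By (10), sales at $p_i$ before $t^*$ must then contribute at least $A^i/m$. If $p_i$ is posted for total time $y$ before $t^*$, these sales contribute at most $2p_i\sqrt y/t_i$. Hence $y\ge t_i/(4m^2)$.

Under $F_j$, the item consequently survives until $t^*$ with probability at most $e^{-yA/t_i}\le e^{-m/4}$. By memorylessness, sales at $p_j$ after $t^*$ contribute at most $2e^{-m/4}A^j$. Those before $t^*$ contribute at most $2p_j\sqrt{t^*}/t_j\le2mA^{j-2}$. For large $m$, each of these bounds is less than $A^j/m$. Together with (10), this contradicts $j\in I(\pi)$.

For any mechanism $\mathcal M$, some vertex $j$ therefore has $\mathbb P\{j\in I(\pi)\}\le1/\chi_f$. Since $\chi_f\le m$,

$$
R(\mathcal M,F_j)\le3A^j\Big(\frac1{\chi_f}+\frac1m\Big)\le\frac{6A^j}{\chi_f}\le\frac{42\,B(F_j)}{\chi_f}.
$$

Finally, the chromatic number $\chi$ satisfies $\chi_f\le\chi\le(1+\ln m)\chi_f$ (Lovász 1975). It is NP-hard to approximate $\chi$ within $m^{1-\epsilon'}$ for every fixed $\epsilon'>0$ (Zuckerman 2007). Taking $\epsilon'=\epsilon/2$ proves the last claim. ∎
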